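# DISCOUNTED ONLINE CONVEX OPTIMIZATION BEYOND THE MIXABILITY RATE: EXACT LEADING CONSTANTS FOR AN UNKNOWN DISCOUNT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider strongly convex online optimization over $N$ rounds, scored with a geometric discount that the learner never sees. Recent work shows that the excess over the known-discount benchmark has order $\log N$ if all prefixes are scored and $\log\log N$ if only the endpoint is. Its upper and lower constants differ by a factor above $10^5$. We determine the constants. On the normalized family of that work, the two minimax prices are
$$\tfrac18\log N+O(\log\log N)\qquad\text{and}\qquad \tfrac18\log\log N+O(\log\log\log N).$$
On every domain, in every dimension, one subgradient per round gives an excess regret with leading coefficient $G^2/(2\mu)$. A fixed planar triangle shows that this is optimal.

The optimal coefficient is half of what aggregation at the mixability rate pays. Our algorithm uses learning rates up to twice that rate. This is possible because two exponential moving averages can be far apart only if the faster one has recently predicted better, and discounting that advantage pays for their disagreement.

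## 1 INTRODUCTION

Running systems are often monitored through exponentially weighted averages. The Unix load average, for instance, summarizes one history with three time constants. A learner monitored in this way produces a single trajectory that must score well at whichever time constant is consulted. For losses $f_t$ and decisions $x_t$, the score is the discounted regret
$$R_T^\lambda(u)=\sum_{t=1}^T\lambda^{T-t}\big(f_t(x_t)-f_t(u)\big).$$
We ask exactly how much of it is due to not knowing $\lambda$.

Let the losses be $\mu$-strongly convex with subgradients bounded by $G$. Without discounting, gradient descent has regret at most $\frac{G^2}{2\mu}(1+\log T)$ (Hazan et al., 2007). Anonymous (2026) identifies the analogous benchmark $B_T^{\rm or}(\lambda)$ for a known discount. The main theorem of that paper bounds the excess of its algorithm, Sharp-BDF, over this benchmark. In units of $G^2/\mu$, the bound is $(8+o(1))\log N$ over all prefixes and $(16+o(1))\log\log N$ at a fixed endpoint. Lower bounds of the same orders are proved there too.

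**Table 1:** Leading terms of the excess over $B_T^{\rm or}(\lambda)$, in units of $G^2/\mu$. All upper bounds use one subgradient and no function values per round.

| Result | Domain | All prefixes | Endpoint |
|---|---|---|---|
| Anonymous (2026), upper | any | $8\log N$ | $16\log\log N$ |
| Anonymous (2026), lower | normalized interval | $\frac1{16384}\log N$ | $\frac1{8192}\log\log N$ |
| **This paper, upper** | any | $\frac12\log N$ | $\frac12\log\log N$ |
| **This paper, lower** | a fixed triangle | $\frac12\log N$ | $\frac12\log\log N$ |
| **This paper, upper and lower** | normalized interval | $\frac18\log N$ | $\frac18\log\log N$ |

Two standard routes stop short of these values. On the normalized interval, aggregating arbitrary experts costs $\frac14$ per nat of prior code length. Bounding discounted regret by the worst interval regret also cannot beat $\frac14\log N$ (Proposition 1). Reaching $\frac18$ requires a property of geometric weights.

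The property we use is a proximity inequality (Lemma 2). The squared distance between two moving averages is at most the larger forgetting rate times the recent loss advantage of the faster average, up to a lower-order term. Doubling the learning rate raises the potential by about the variance of the experts' predictions (Lemma 3). By proximity, discounting removes the same amount. Our contributions are as follows.

- For any prior on dyadic time intervals, the excess is at most $\frac{G^2}{2\mu}$ times the code length of the relevant interval, plus a term logarithmic in that length (Theorem 1). One trajectory attains the optimal constants for both protocols (Corollary 1).
- We prove matching lower bounds for randomized learners with full feedback (Theorem 2).
- We find the leading term of the price for every set of evaluation times in $[N/2,N]$ that ends at $N$. A single formula interpolates between the two protocols (Theorem 2).

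## 2 RELATED WORK

### 2.1 Curvature and the Mixability Rate

For an $\eta$-mixable loss, the Aggregating Algorithm pays $\eta^{-1}\log(1/\pi)$ against an expert of prior mass $\pi$ (Vovk, 1990). The coefficient is optimal for large pools of arbitrary experts (Haussler et al., 1998; Vovk, 1998). Chernov & Zhdanov (2010) extend the upper bound to a known discount. The loss $\frac\mu2(x-y)^2$ with $|y|\le\sigma/\mu$ has $\eta^{-1}=\sigma^2/\mu$. Our coefficient is $\sigma^2/(2\mu)$, which is consistent with those lower bounds because our experts all average the same data.

### 2.2 Forgetting and Aggregation across Scales

Several of our tools are borrowed. Kapralov & Panigrahy (2010) use the drift created by discounting to offset the second-order growth of a potential, and they pass from one discount to larger ones by positive combinations. Mixing over learning rates appears in Koolen & van Erven (2015). Removing the normal component of a gradient follows the constraint reductions of Cutkosky & Orabona (2018) and Cutkosky (2020). Our interval rule is a version of Vovk's equalizing prediction.

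From Anonymous (2026) we take the compensation coefficient $1-1/S_t$, the discount algebra of Lemma 8, and the idea of priors that favor both extreme scales. Our lower bound also follows that paper in locating a block of rounds on which the learner is nearly inactive under random signs. We then condition on a weighted tail event, which recovers the full constant.

### 2.3 Unknown Discounts and Their Price

For convex losses, Yang et al. (2026a) obtain regret $O(\sqrt{\log T/(1-\lambda)})$ uniformly over an interval of discounts. Yang et al. (2026b) derive uniform discounted bounds from interval regret in the sense of Hazan & Seshadhri (2009). For strongly convex losses they obtain, among other bounds, $\frac{G^2}{2\mu}[q+1+(3q+7)\log T]$ with $O(qT^{1/q})$ experts, for integers $q\ge2$. The closest work is Anonymous (2026), which introduced the two protocols and established their orders. To our knowledge, neither leading constant was known.

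## 3 DISCOUNTED REGRET ON A SET OF AUDIT TIMES

### 3.1 Notation

The domain $\mathcal X\subset\mathbb R^d$ is compact and convex, with diameter $D>0$ and Euclidean projection $\Pi$. We write $[a]_+=\max\{a,0\}$, $H_\lambda=\min\{N,(1-\lambda)^{-1}\}$, and
$$S_t(\lambda)=\sum_{s=1}^t\lambda^{t-s},\qquad K_T(\lambda)=\sum_{t=1}^T\frac{\lambda^{T-t}}{S_t(\lambda)},\qquad B_T^{\rm or}(\lambda)=\frac{G^2}{2\mu}K_T(\lambda).$$

Let $J=\lceil\log_2N\rceil$. A *cell* is a set $\{(b-1)2^j+1,\dots,b2^j\}\subseteq\{1,\dots,2^J\}$ with integers $b\ge1$ and $0\le j\le J$. Put $j(\lambda)=\min\{J,\lfloor\log_2\frac1{1-\lambda}\rfloor\}$, and let $I(T,\lambda)$ be the cell of length $2^{j(\lambda)}$ containing $T$. For $j=j(\lambda)$ and $T\le N$,
$$1-\lambda\le2^{-j},\qquad S_T(\lambda)\le 2^{j+1},\qquad H_\lambda/2\le2^j\le2H_\lambda. \tag{1}$$

### 3.2 Audit Sets and the Price of Adaptation

An *audit set* $\mathcal T=\{T_1<\dots<T_r=N\}$ lists the rounds at which the learner may be scored. Its price is
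$$\Delta(\mathcal T)=\inf_A\ \sup_{f_{1:N},\,T\in\mathcal T,\,\lambda\in(0,1),\,u\in\mathcal X}\Big[\frac{\mu}{G^2}\mathbb E_AR_T^\lambda(u)-\frac12K_T(\lambda)\Big]_+ .$$
The algorithm $A$ may randomize and may see all of $f_t$ after round $t$. The losses form a deterministic sequence satisfying Assumption 1. With $T_0=0$, define
$$n(\mathcal T)=\sum_{l=1}^r\big(1+\log(T_l-T_{l-1})\big).$$
Thus $n(\{1,\dots,N\})=N$ and $n(\{N\})=1+\log N$. The *normalized family* has $\mathcal X=[-\frac G{2\mu},\frac G{2\mu}]$. On it, the prices of these two audit sets are the quantities $\Delta_N^{{\rm P},\star}$ and $\Delta_N^{{\rm E},\star}$ of Anonymous (2026).

### 3.3 Assumptions

**Assumption 1 (Curvature).** For every $t$ and $x\in\mathcal X$, the oracle supplies $g_t(x)$ with $\|g_t(x)\|\le G$ and
$$f_t(u)\ge f_t(x)+\langle g_t(x),u-x\rangle+\tfrac\mu2\|u-x\|^2\qquad\text{for all }u\in\mathcal X.$$

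**Assumption 2 (Information used by our algorithm).** The learner knows $N,G,\mu$ and $\mathcal X$. After choosing $x_t$, it receives only $g_t=g_t(x_t)$.

Adding two instances of Assumption 1 gives
$$\langle g_t(x)-g_t(u),x-u\rangle\ge\mu\|x-u\|^2,\qquad\text{and hence}\quad \mu D\le2G. \tag{2}$$

## 4 ALGORITHM: AGGREGATION AT TWICE THE MIXABILITY RATE

The algorithm has two prediction rules. The *general rule* works on any domain, with $\sigma=G$. The *interval rule* works when $\mathcal X$ is an interval and $\mu D<2G$, with $\sigma=G-\mu D/2$. In that case we center $\mathcal X$ at $0$.

Replacing $x,g,f$ by $\mu x/\sigma,\ g/\sigma,\ \mu f/\sigma^2$ makes $\mu=\sigma=1$. We use these units to describe and analyze the algorithm. Then $G=1$ under the general rule, and $G=1+D/2$ under the interval rule.

**Labels.** Each rule returns $x_t\in\mathcal X$ and a normal vector $\zeta_t$, meaning that $\langle\zeta_t,u-x_t\rangle\le0$ for all $u\in\mathcal X$. After receiving $g_t$, set
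$$\tilde g_t=g_t+\frac{[-\langle g_t,\zeta_t\rangle]_+}{\|\zeta_t\|^2}\,\zeta_t,\qquad y_t=x_t-\tilde g_t, \tag{3}$$
with $\tilde g_t=g_t$ if $\zeta_t=0$.

**Experts.** Expert $i$ has forgetting rate $\delta_i$, discount $\gamma_i=1-\delta_i$, and coefficient $c_{t,i}=1-1/S_t(\gamma_i)$. It keeps a moving average and a score:
$$
\begin{aligned}
m_{t,i}&=c_{t,i}m_{t-1,i}+(1-c_{t,i})y_t,\\
E_{t,i}&=\gamma_iE_{t-1,i}+c_{t,i}\varrho_{t,i},\qquad \varrho_{t,i}=\|x_t-y_t\|^2-\|m_{t-1,i}-y_t\|^2 .
\end{aligned}\tag{4}
$$
We set $m_{0,i}=0$ and $E_{t,i}=0$ for $t\le0$. Note that $c_{1,i}=0$.

**Grid and prior.** Let $P$ be a probability distribution on cells, and let $\Lambda_{\max}$ be the largest value of $\log(1/P(I))$ on its support. The experts are the integer triples $i=(j,k,a)$ with
$$2\le j\le J,\qquad 1\le k\le\lceil\log_2(2+\Lambda_{\max})\rceil,\qquad 1\le a\le2^k.$$
For $t\in\mathbb Z$, put
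$$\delta_i=a2^{-j-k}\le\tfrac14,\qquad \pi_{t,i}=4^{-k}\sum_{|I|=2^j}P(I)\,e^{-\delta_i|t-\max I|}.$$
Since $\sum_k2^{-k}\le1$ and $\sum_{t\in\mathbb Z}\delta e^{-\delta|t|}\le\delta+2$,
$$\pi_{t,i}\le e^{\delta_i}\pi_{t-1,i},\qquad \sum_i\pi_{t,i}\le1,\qquad \sum_{t\in\mathbb Z}\sum_i\delta_i\pi_{t,i}\le3. \tag{5}$$

**Potential.** Let $\nu$ be the probability measure on $[\frac56,1]$ with density proportional to $(1-\theta)^{31}$. Define
$$\varphi(E)=\int e^{\theta E}\,\nu(d\theta),\qquad \Phi_t=\sum_i\pi_{t,i}\,\varphi(E_{t,i}).$$
In these units the mixability rate is $\theta=\frac12$. Round $t$ uses the following finite measure on pairs $(i,\theta)$:
$$p_t(i,d\theta)=c_{t,i}\,\pi_{t,i}\,e^{\theta\gamma_iE_{t-1,i}}\,\nu(d\theta).$$
Both rules allow the numerical tolerance $\varepsilon=1/(2N)$.

**General rule.** Let $\psi(\xi)=\tanh(\|\xi\|)\,\xi/\|\xi\|$, with $\psi(0)=0$, and let
$$\bar\psi_t(x)=\frac{\int\theta\,\psi(m_{t-1,i}-x)\,dp_t}{\int\theta\,dp_t}.$$
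Return $x_t\in\mathcal X$ and a normal vector $\zeta_t$ with $\|\zeta_t-\bar\psi_t(x_t)\|\le\varepsilon/4$.

**Interval rule.** Let
$$\Psi_t(x,y)=\int\exp\big(\theta[(x-y)^2-(m_{t-1,i}-y)^2]\big)\,dp_t.$$
Find $\hat x\in(-1,1)$ at which $\Psi_t(\hat x,1)$ and $\Psi_t(\hat x,-1)$ agree within a factor $1+\varepsilon$. Return $x_t=\Pi(\hat x)$ and $\zeta_t=\hat x-x_t$.

> **Algorithm 1 (Double-Rate).** For $t=1,\dots,N$:
> 1. Form $p_t$. If $p_t=0$, take $\zeta_t=0$ and any feasible $x_t$, with $x_t=0$ under the interval rule. Otherwise apply the prediction rule.
> 2. Play $x_t$ and receive $g_t$.
> 3. Compute $y_t$ by (3) and update every expert by (4).

Appendix B shows that either rule can be carried out in $O(\log N)$ iterations.

## 5 MAIN RESULTS

We give the upper bound first, then the matching lower bounds, and then two comparisons. Appendix A states the supporting lemmas, and Appendices C–F contain the proofs.

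### 5.1 One Gradient, Half the Code Length

**Theorem 1.** *Let Assumptions 1–2 hold, and run Algorithm 1 with any prior $P$ on cells. On every loss path, simultaneously for all $T\le N$, $\lambda\in(0,1)$ and $u\in\mathcal X$,*
$$R_T^\lambda(u)\le B_T^{\rm or}(\lambda)+\frac{\sigma^2}{2\mu}\Big[\Lambda+34\log(2+\Lambda)+1100\Big],\qquad \Lambda=\log\frac1{P(I(T,\lambda))}.$$
*Here $\sigma=G$ for the general rule and $\sigma=G-\mu D/2$ for the interval rule.*

A single prior serves both protocols and adapts to the scale.

**Corollary 1 (Both protocols on one trajectory).** *Write $\omega(x)=x+C\log(2+x)$ for a suitable absolute constant $C$. There is a prior for which, for all $\lambda$ and $u$,*
$$
\begin{aligned}
R_T^\lambda(u)&\le B_T^{\rm or}(\lambda)+\frac{\sigma^2}{2\mu}\,\omega\big(\log(N/H_\lambda)\big)\qquad\text{for all }T\le N,\\
R_N^\lambda(u)&\le B_N^{\rm or}(\lambda)+\frac{\sigma^2}{2\mu}\,\omega\big(\log\log(e\min\{H_\lambda,N/H_\lambda\})\big).
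\end{aligned}
$$
*In particular, $R_T^\lambda(u)\le\frac{G^2}{2\mu}\big(\log N+O(\log\log N)\big)$ uniformly in $T,\lambda,u$.*

The first two bounds recover the scale dependence of all variants of Sharp-BDF, including the hybrid. The last one serves every discount at every prefix with the leading term of the classical undiscounted guarantee.

### 5.2 Lower Bounds: the Constant Is Exact

**Theorem 2 (Exact price of an audit set).** *Let the domain be either*

*(a) an interval with $0<\mu D<2G$, with $\sigma=G-\mu D/2$; or*

*(b) the triangle $\{x\in\mathbb R^2:4|x_2|\le x_1\le G/(4\mu)\}$, with $\sigma=G$.*

*Let $\mathcal T$ be $\{1,\dots,N\}$ or any audit set contained in $[N/2,N]$, and put $L=\log n(\mathcal T)$. Then, as $N\to\infty$,*
$$\Delta(\mathcal T)=\frac{\sigma^2}{2G^2}\,L+O(\log L),$$
*uniformly in $\mathcal T$, with an implied constant depending only on $\mu D/G$. The upper bound is attained by a deterministic one-gradient algorithm.*

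The normalized family has $\sigma=G/2$. Therefore
$$\Delta_N^{{\rm P},\star}=\tfrac18\log N+O(\log\log N),\qquad \Delta_N^{{\rm E},\star}=\tfrac18\log\log N+O(\log\log\log N). \tag{6}$$
In the lower bound, the factor $\frac12$ is the limit of $\sum_k\lambda^{2k}\big/\sum_k\lambda^k$ as $\lambda\uparrow1$.

### 5.3 Benchmark Slack and the Gap to Interval Regret

Let $v_T(\lambda)$ be the known-discount minimax regret on the normalized family, in units of $G^2/\mu$. It satisfies $0\le v_T\le K_T/2$ (Anonymous, 2026, Theorem 5).

**Corollary 2.** *The expansions (6) also hold if the supremum defining the price is restricted to $K_T(\lambda)\le2$ and $v_T(\lambda)$ is subtracted in place of $\frac12K_T(\lambda)$.*

Flat windows do not enjoy the factor $\frac12$.

**Proposition 1.** *On the interval of Theorem 2(a), every algorithm has expected undiscounted regret at least $\frac{\sigma^2}{\mu}(\log N-O(\log\log N))$ on some interval of rounds, for some loss sequence and comparator.*

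## 6 CONCLUSION

The price of an unknown geometric discount has leading coefficient $\sigma^2/(2\mu)$ under both protocols, and one subgradient per round attains it. The improvement concerns the leading term. Our additive constant is large and unoptimized, so the bounds for Sharp-BDF are numerically smaller at moderate horizons. We also keep $O(\log^2N)$ averages, against its $O(\log N)$ experts. The true size of the remainder in Theorem 2 remains open.

## A DEFERRED RESULTS

Lemmas 1–5 use the units $\mu=\sigma=1$ and hold under either rule.

**Lemma 1 (Scores control regret).** *We have $\|\tilde g_t\|\le\min\{G,2\}$ and $\langle\tilde g_t,\zeta_t\rangle\ge0$. Under the interval rule, $y_t$ and $m_{t,i}$ lie in $[-1,1]$. For every $i$, $t$ and $u\in\mathcal X$,*
$$2R_t^{\gamma_i}(u)\le E_{t,i}+\sum_{s=1}^t\gamma_i^{t-s}\frac{\|\tilde g_s\|^2}{S_s(\gamma_i)}.$$

**Lemma 2 (Proximity).** *If $\delta_l<\delta_i$, then for every $t\ge1$,*
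$$\|m_{t,i}-m_{t,l}\|^2\le\delta_i\Big[E_{t,i}+4+\sum_{r\ge1}\delta_i\gamma_i^{r-1}\big([E_{t-r,l}]_+-E_{t,l}\big)\Big].$$

**Lemma 3 (One round above the mixability rate).** *Suppose $p_t\ne0$, and let $|p_t|$ be its total mass. Put $w_i=\int\theta^2p_t(i,d\theta)$ and $W=\sum_iw_i$. Then*
$$\int e^{\theta\varrho_{t,i}}\,dp_t\le(1+\varepsilon)\big(|p_t|+\mathcal D_t\big),\qquad \mathcal D_t=\frac1{2W}\sum_{i,l}w_iw_l\sinh^2\|m_{t-1,i}-m_{t-1,l}\|.$$

**Lemma 4 (Drift).** *For $0<\delta\le\frac14$ and $E\in\mathbb R$,*
$$e^{21\delta}\int\exp\big(\theta(1-\delta)E+\theta^2\delta[E]_+\big)\,\nu(d\theta)\le\varphi(E)+e^{394}\delta.$$
*Moreover, if $\ell\ge6$ and $\varphi(E)\le e^\ell$, then $E\le\min\{\frac65\ell,\ \ell+32\log\ell\}$.*

**Lemma 5 (Bounded potential).** *With $M=e^{400}$, we have $\Phi_t\le2M$ for all $t\le N$.*

The lower bounds use a scalar game with signs $Y_t\in\{\pm1\}$. Each prediction $Z_t$ is a bounded real function of $Y_1,\dots,Y_{t-1}$ and an independent seed. The regret in round $t$ is
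$$\rho_t(u)=\tfrac12(Z_t^2-u^2)+(u-Z_t)Y_t.$$
We write $\mathbb P_0,\mathbb E_0$ when the signs are independent and uniform, and $\mathbb E_A$ for expectation over the seed alone. In the next two lemmas, $L$ exceeds a sufficiently large absolute constant.

**Lemma 6 (A quiet block).** *Let $\alpha_1,\dots,\alpha_N\in[0,1]$ have sum $S$. Let $B$ be a set of rounds with*
$$V:=\sum_{t\in B}\alpha_t^2\ge2L^3,\qquad \sum_{t\in B}\mathbb E_0Z_t^2\le L^{10}e^{-L}.$$
*Then some sign sequence and some $u\in[0,1/L]$ satisfy $\mathbb E_A\sum_t\alpha_t\rho_t(u)\ge\frac VS(L-12\log L)-1$.*

**Lemma 7 (Scalar lower bound).** *Let $\mathcal T\subseteq[N/2,N]$ be an audit set with $\log n(\mathcal T)=L$. For every predictor there are a sign sequence, $T\in\mathcal T$, $u\in[0,1/L]$ and $\lambda\in(0,1)$ such that $K_T(\lambda)\le2$ and*
$$\mathbb E_A\sum_{t\le T}\lambda^{T-t}\rho_t(u)\ge\tfrac12L-7\log L.$$

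## B PREDICTION RULES AND COMPUTATIONAL COST

**General rule.** At $\|\xi\|=r$, the Jacobian of $\psi$ is symmetric, with radial eigenvalue $\operatorname{sech}^2r$ and tangential eigenvalue $\tanh(r)/r$. Both lie in $[\operatorname{sech}^2r,1]$. In particular, $\psi$ is $1$-Lipschitz.

For $t\ge2$, each $m_{t-1,i}$ is an average of labels, so it lies within distance $1$ of $\mathcal X$. By (2), it lies within distance $3$ of every point of $\mathcal X$. Hence $F(x)=x+\bar\psi_t(x)$ is $\tanh^2(3)$-Lipschitz on $\mathcal X$, and $\Pi\circ F$ is a contraction of $\mathcal X$.

After $O(\log N)$ iterations, consecutive iterates $x$ and $x^+=\Pi(F(x))$ are within $\varepsilon/4$. The vector $\zeta=F(x)-x^+$ is normal at $x^+$, and
$$\|\zeta-\bar\psi_t(x^+)\|=\|F(x)-F(x^+)\|\le\varepsilon/4.$$
So $(x^+,\zeta)$ is a valid output.

**Interval rule.** The function $\log\Psi_t(x,1)-\log\Psi_t(x,-1)$ is $4$-Lipschitz on $[-1,1]$. Since $m_{t-1,i}\in[-1,1]$, it is nonnegative at $x=-1$ and nonpositive at $x=1$. Bisection finds a valid $\hat x$ in $O(\log N)$ steps.

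**Cost.** There are $O((2+\Lambda_{\max})\log N)$ experts. The integrals over $\theta$ are elementary, and the $\pi_{t,i}$ do not depend on the data. For the prior of Corollary 1, the $\pi_{t,i}$ are geometric sums and $\Lambda_{\max}=O(\log N)$. A round then takes one subgradient, $O(\log N)$ projections, and $O(d\log^3N)$ further operations.

## C AUXILIARY LEMMAS

The first lemma collects facts from Anonymous (2026).

**Lemma 8.** *Let $0<\gamma\le\lambda\le1$.*

*(i) $0\le1/S_t(\gamma)-1/S_t(\lambda)\le\lambda-\gamma$.*

*(ii) For reals $r_t$, the sums $D_s^\beta=\sum_{t\le s}\beta^{s-t}r_t$ satisfy $D_T^\lambda=D_T^\gamma+(\lambda-\gamma)\sum_{s<T}\lambda^{T-1-s}D_s^\gamma$.*

*(iii) For $\lambda<1$ and $z=(1-\lambda)T$, we have $K_T(\lambda)\le1+e^{-z}(z+\log T)$. Hence $K_T(\lambda)\le2+\log H_\lambda$ for $T\le N$.*

*Proof.* For (i),
$$S_t(\lambda)-S_t(\gamma)=(\lambda-\gamma)\sum_{a,b\ge0,\ a+b\le t-2}\lambda^a\gamma^b\le(\lambda-\gamma)S_t(\lambda)S_t(\gamma).$$
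For (ii), substitute $r_t=D_t^\gamma-\gamma D_{t-1}^\gamma$ into $D_T^\lambda$.

For (iii), sum the identity $\lambda^{T-t}/S_t=(1-\lambda)\lambda^{T-t}+\lambda^T/S_t$ over $t$. Part (i) gives $1/S_t(\lambda)\le1/t+1-\lambda$, so $K_T\le1+\lambda^T(z+\log T)$, and $\lambda^T\le e^{-z}$. The last claim follows from $ze^{-z}\le1/e$ and $\log T\le z+\log H_\lambda$. ∎

We use the Berry–Esseen inequality in the following form. Let independent centered variables $X_t$ have total variance $s^2$. Then the distribution function of $\sum_tX_t/s$ differs from the standard normal one by at most $\sum_t\mathbb E|X_t|^3/s^3$. Shevtsova (2013) gives the smaller constant $0.5583$.

**Lemma 9.** *If $z\ge20$, $\sum_ta_t^2=1$ and $|a_t|\le z^{-2}$, then $X=\sum_ta_tY_t$ satisfies*
$$\mathbb P_0(X\ge z-2/z)\ge\frac{e^{-z^2/2}}{10z}.$$

*Proof.* Define $\mathbb P_1$ by $d\mathbb P_1/d\mathbb P_0=e^{zX}/\prod_t\cosh(za_t)$. The signs remain independent. Under $\mathbb P_1$, the mean of $X$ is $\bar z=\sum_ta_t\tanh(za_t)\in[z-\frac1{3z},z]$, and its variance $s^2$ lies in $[1-z^{-2},1]$.

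The centered summands are bounded by $2z^{-2}$, so the Berry–Esseen error is at most $2z^{-2}/s\le3z^{-2}$. Therefore
$$\mathbb P_1(|X-\bar z|\le1/z)\ge0.79/z-6/z^2\ge0.4/z.$$
On this event, $z-2/z\le X\le z+1/z$. Since $\log\cosh v\ge v^2/2-v^4/12$, we have $d\mathbb P_0/d\mathbb P_1\ge e^{-z^2/2-13/12}$ there. Finally, $0.4e^{-13/12}>0.1$. ∎

**Lemma 10.** *Every audit set satisfies $1+\log N\le n(\mathcal T)\le N$ and meets at most $10\,n(\mathcal T)$ cells.*

*Proof.* Let $d_l=T_l-T_{l-1}$. On $[1,\infty)$, the function $1+\log x$ is subadditive and at most $x$. This gives the first claim.

Suppose $\mathcal T$ meets $n_j$ cells of length $2^j$. Pick one audit from each, in increasing order. The first, third, fifth, and subsequent odd-numbered picks are more than $2^j$ apart. The gaps between two successive such picks contribute at least $1$ to $\sum_l\min\{1,d_l2^{-j}\}$. Thus
$$n_j\le2+2\sum_l\min\{1,d_l2^{-j}\}.$$
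Sum over $j$, using $\sum_{j\ge0}\min\{1,d_l2^{-j}\}\le3(1+\log d_l)$ and $J+1\le2(1+\log N)$. ∎

## D PROOFS FOR SECTION 5.1

*Proof of Lemma 1.* Equation (3) either leaves $g_t$ unchanged or removes its component along $\zeta_t$. So $\|\tilde g_t\|\le G$ and $\langle\tilde g_t,\zeta_t\rangle\ge0$. Under the general rule, $G=1$.

Under the interval rule, (2) shows that $x-g_t(x)$ is nonincreasing. It is at most $G-D/2=1$ at the left endpoint and at least $-1$ at the right endpoint. Also $|x_t|\le1$. Since $y_t$ equals $x_t-g_t$ or $x_t$, we get $|y_t|\le1$. Hence $|m_{t,i}|\le1$ and $|\tilde g_t|\le2$.

Because $\zeta_t$ is normal, $\langle g_t,x_t-u\rangle\le\langle\tilde g_t,x_t-u\rangle$. Assumption 1 then gives
$$2\big(f_t(x_t)-f_t(u)\big)\le2\langle\tilde g_t,x_t-u\rangle-\|x_t-u\|^2=\|\tilde g_t\|^2-\|u-y_t\|^2. \tag{7}$$
Drop the index $i$. Since $S_t=1+\gamma S_{t-1}$, completing the square gives
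$$\gamma S_{t-1}\|u-m_{t-1}\|^2+\|u-y_t\|^2=S_t\|u-m_t\|^2+c_t\|m_{t-1}-y_t\|^2.$$
Telescoping yields $\sum_s\gamma^{t-s}\|u-y_s\|^2\ge\sum_s\gamma^{t-s}c_s\|m_{s-1}-y_s\|^2$. Combine this with (7) and $1=c_s+1/S_s$. ∎

*Proof of Lemma 2.* Use unprimed symbols for expert $i$ and primed symbols for expert $l$, so that $\gamma<\gamma'$. Put $\eta_t=c_t'-c_t=1/S_t-1/S_t'$. Then $\eta_1=0$, and $0<\eta_t\le\gamma'-\gamma\le\delta$ for $t\ge2$ by Lemma 8(i). Since $m_1=m_1'$, we can write
$$\|m_t-m_t'\|^2=\eta_tX_t,\qquad X_t\ge0,\quad X_1=0.$$

Fix $t\ge2$, and let $a=y_t-m_{t-1}$ and $b=y_t-m_{t-1}'$. Then $m_t-m_t'=c_t'b-c_ta$. Expanding both sides verifies the identity
$$\|c_t'b-c_ta\|^2=c_tc_t'\|b-a\|^2+\eta_t\big(c_t'\|b\|^2-c_t\|a\|^2\big).$$
Here $\|b-a\|^2=\eta_{t-1}X_{t-1}$, and
$$c_tc_t'\eta_{t-1}=\frac{\gamma\gamma'(S_{t-1}'-S_{t-1})}{S_tS_t'}\le\frac{\gamma(\gamma'S_{t-1}'-\gamma S_{t-1})}{S_tS_t'}=\gamma\eta_t.$$
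Dividing by $\eta_t$ and using (4),
$$X_t\le\gamma X_{t-1}+(E_t-\gamma E_{t-1})-(E_t'-\gamma'E_{t-1}')+\eta_t\|\tilde g_t\|^2.$$
Since $\|\tilde g_t\|^2\le4$ and $\gamma'-\gamma\le\delta$, this implies
$$X_t-E_t+E_t'\le\gamma\,(X_{t-1}-E_{t-1}+E_{t-1}')+\delta\big([E_{t-1}']_++4\big).$$
The left side vanishes at $t=1$. Unrolling gives, for all $t\ge1$,
$$X_t\le E_t-E_t'+4+\sum_{r\ge1}\delta\gamma^{r-1}[E_{t-r}']_+ .$$
The claim follows from $\eta_tX_t\le\delta X_t$ and $\sum_r\delta\gamma^{r-1}=1$. ∎

*Proof of Lemma 3.* Drop the time indices. For $s>0$ and $\theta\in[\frac12,1]$, convexity in the exponent gives
$$s^{2\theta}\le2(1-\theta)s+(2\theta-1)s^2. \tag{8}$$

*General rule.* Let $\xi_i=m_i-x$ and $b_i=-\langle\tilde g,\psi(\xi_i)\rangle\in(-1,1)$. For $|v|\le1$ and $r\ge0$, we have $e^{vr}\le\cosh r+v\sinh r$ and $\cosh r\le e^{r^2/2}$. Taking $r=\|\xi_i\|$ gives
$$e^{\varrho_i/2}=e^{-\langle\tilde g,\xi_i\rangle-\|\xi_i\|^2/2}\le1+b_i.$$
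Put $\beta=\sum_iw_ib_i/W\in(-1,1)$. By (8),
$$e^{\theta\varrho_i}\le1+2\theta b_i+(2\theta-1)b_i^2\le1+2(1+\beta)\theta b_i+\theta^2(b_i-\beta)^2.$$
The second step adds $((1-\theta)b_i+\theta\beta)^2$.

Now integrate against $p$. The rule, together with $\langle\tilde g,\zeta\rangle\ge0$, gives $\int\theta b_i\,dp\le\varepsilon|p|/4$. So the linear term contributes at most $\varepsilon|p|$. The quadratic term contributes
$$\sum_iw_i(b_i-\beta)^2=\frac1{2W}\sum_{i,l}w_iw_l(b_i-b_l)^2\le\mathcal D,$$
because $\psi$ is $1$-Lipschitz and $r\le\sinh r$.

*Interval rule.* The inequality $\tilde g\zeta\ge0$ says that $(x-y_t)(\hat x-x)\ge0$. Hence $(x-y_t)^2\le(\hat x-y_t)^2$. As $\Psi$ is convex in its second argument,
$$\int e^{\theta\varrho_i}dp\le\Psi(\hat x,y_t)\le(1+\varepsilon)\Psi_*,\qquad \Psi_*=\min_{y=\pm1}\Psi(\hat x,y).$$
It remains to show that $\Psi_*\le|p|+\mathcal D$.

For $a\in\mathbb R$, let $Q_a(y)=e^{ay}/(2\cosh a)$, a distribution on $\{\pm1\}$. Write $\hat x=\tanh\alpha$, fix any $z\in\mathbb R$, and set
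$$q=Q_\alpha,\qquad q_i=Q_{\alpha+m_i-\hat x},\qquad q'=Q_{\alpha+z-\hat x}.$$
Since $(\log\cosh)''\le1$,
$$\frac{q_i(y)}{q(y)}\ge e^{(m_i-\hat x)(y-\hat x)-(m_i-\hat x)^2/2}=e^{[(\hat x-y)^2-(m_i-y)^2]/2}.$$
So (8) gives, for both $y=\pm1$,
$$\Psi_*\le\int\Big[2(1-\theta)\frac{q_i(y)}{q(y)}+(2\theta-1)\frac{q_i(y)^2}{q(y)^2}\Big]dp. \tag{9}$$

Let $\chi=\sum_y(q-q')^2/q'$ and $\chi_i=\sum_y(q_i-q')^2/q'$. Cauchy–Schwarz gives $\sum_yq_iq/q'\le1+\sqrt{\chi\chi_i}$. Multiply (9) by $q(y)^2/q'(y)$ and sum over $y$:
$$(1+\chi)\Psi_*\le\int\big[1+2(1-\theta)\sqrt{\chi\chi_i}+(2\theta-1)\chi_i\big]dp\le\int\big[1+\chi+\theta^2\chi_i\big]dp.$$
The last step uses $2(1-\theta)\sqrt{\chi\chi_i}\le\chi+(1-\theta)^2\chi_i$. Thus $\Psi_*\le|p|+\sum_iw_i\chi_i$. Writing $q_i=Q_a$ and $q'=Q_{a'}$,
$$\chi_i=\frac{(\tanh a-\tanh a')^2}{1-\tanh^2a'}=\frac{\sinh^2(a-a')}{\cosh^2a}\le\sinh^2(m_i-z).$$

Finally we optimize over $z$. Let $m,m'$ be independent draws of $m_i$ with probabilities $w_i/W$. Then
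$$\min_z\mathbb E\cosh(2m-2z)=\sqrt{\mathbb Ee^{2m}\,\mathbb Ee^{-2m}}=\sqrt{1+2\mathbb E\sinh^2(m-m')}\le1+\mathbb E\sinh^2(m-m').$$
Therefore $\min_z\mathbb E\sinh^2(m-z)\le\frac12\mathbb E\sinh^2(m-m')=\mathcal D/W$. ∎

*Proof of Lemma 4.* Suppose first that $E<384$. If $E\ge0$, the exponent is at most $\theta E$. If $E<0$, convexity gives $e^{\theta(1-\delta)E}\le e^{\theta E}+\delta$. In both cases the left side is at most
$$e^{21\delta}(\varphi(E)+\delta)\le\varphi(E)+\delta e^6(21e^{384}+1)\le\varphi(E)+e^{394}\delta.$$

Now let $E\ge384$, and put $F(x)=\int_0^xs^{31}e^{-s}ds$. For $x\ge64$, the integrand decreases on $[x/2,x]$, so $F(x)\ge\frac x2F'(x)$. Hence $F(x)/x^2$ is nonincreasing on $[64,\infty)$.

With $\beta=5\delta/6$, the exponent satisfies
$$\theta E-\theta(1-\theta)\delta E\le E-(1-\theta)(1+\beta)E.$$
Changing variables shows that the integral, divided by $\varphi(E)$, is at most
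$$(1+\beta)^{-32}\,\frac{F((1+\beta)E/6)}{F(E/6)}\le(1+\beta)^{-30}\le e^{-21\delta}.$$
The last step uses $\log(1+\beta)\ge\beta-\beta^2/2\ge0.7\delta$.

For the second claim we may assume $E\ge6$. The bound $\varphi(E)\ge e^{5E/6}$ gives $E\le\frac65\ell$. Restricting the integral to $\theta\ge1-1/E$ gives $\varphi(E)\ge e^{E-1}(6/E)^{32}$. Thus $E\le\ell+1+32\log(\ell/5)\le\ell+32\log\ell$. ∎

*Proof of Lemma 5.* For $t\le1$ all scores vanish, so $\Phi_t\le1$. We prove by induction on $t\ge1$ that
$$\Phi_t\le(1+\varepsilon)^t\Big(M+e^{394}\sum_{s=1}^{t-1}\sum_i\delta_i\pi_{s,i}\Big). \tag{10}$$
By (5), the right side is at most $e^{1/2}(M+3e^{394})\le2M$.

Fix $t\ge2$. Write $E_i=E_{t-1,i}$, $m_i=m_{t-1,i}$, $c_i=c_{t,i}$ and $\varrho_i=\varrho_{t,i}$. Let $v(i,d\theta)=\pi_{t,i}e^{\theta\gamma_iE_i}\nu(d\theta)$, so that $dp_t=c_i\,dv$ and $\Phi_t=\int e^{\theta c_i\varrho_i}dv$.

If $|v|\le e^{-4}M$, then $\Phi_t\le M$ because $\varrho_i\le4$, and (10) holds. So assume $|v|>e^{-4}M$. Since $c_i\ge\gamma_i/(1+\gamma_i)\ge\frac37$ and $\theta^2\ge\frac{25}{36}$,
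$$W\ge e^{-4}M/4. \tag{11}$$
Convexity gives $e^{\theta c_i\varrho_i}\le1-c_i+c_ie^{\theta\varrho_i}$, so Lemma 3 yields
$$\Phi_t\le(1+\varepsilon)(|v|+\mathcal D_t). \tag{12}$$
Experts with equal rates have equal averages. Charging each remaining pair to its faster member gives
$$\mathcal D_t=\int\sum_{l:\,\delta_l<\delta_i}\frac{w_l}W\,\theta^2\sinh^2\|m_i-m_l\|\;dp_t(i,\theta). \tag{13}$$

*Step 1: on average, the slower scores have not dropped much.* Fix $i$. For $r\ge1$, put $U_{l,r}=\big[[E_{t-1-r,l}]_+-E_l\big]_+$ if $\delta_l<\delta_i$, and $U_{l,r}=0$ otherwise. Let $U_l=\sum_r\delta_i\gamma_i^{r-1}U_{l,r}$.

Suppose $U_{l,r}>0$. Since $\theta\gamma_l\ge\frac12$,
$$\theta\gamma_lE_l+U_{l,r}/2\le\theta\gamma_l(E_l+U_{l,r})\le\theta[E_{t-1-r,l}]_+ .$$
Hence $w_le^{U_{l,r}/2}\le\pi_{t,l}\big(1+\varphi(E_{t-1-r,l})\big)$. For such $l$, (5) also gives $\pi_{t,l}\le e^{(r+1)\delta_i}\pi_{t-1-r,l}$. Summing over $l$, and using $\Phi_{t-1-r}\le2M$ and (11),
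$$\sum_l\frac{w_l}We^{U_{l,r}/2}\le1+\frac{1+2Me^{(r+1)\delta_i}}W\le13\,e^{4+(r+1)\delta_i}.$$
The logarithm of the left side is convex in the vector $(U_{l,r})_l$. Average over $r$ with the weights $\delta_i\gamma_i^{r-1}$, whose mean is $1/\delta_i$:
$$\log\sum_l\frac{w_l}We^{U_l/2}\le\log13+5+\delta_i\le8.$$
Since $2\delta_i\le1$, Jensen's inequality gives
$$\sum_l\frac{w_l}We^{\delta_iU_l}\le e^{16\delta_i}. \tag{14}$$

*Step 2: discounting pays for the disagreement.* The coefficient of $x^{2k}$ in $\sinh^2x$ is $2^{2k-1}/(2k)!\le(2/3)^{k-1}/k!$. As $\theta^2\ge\frac23$, it follows that $\theta^2\sinh^2x\le e^{\theta^2x^2}-1$. For $\delta_l<\delta_i$, Lemma 2 at time $t-1$ therefore gives
$$\theta^2\sinh^2\|m_i-m_l\|\le\exp\big(\theta^2\delta_i[E_i]_++4\delta_i+\delta_iU_l\big)-1.$$
The right side is nonnegative for every $l$, so after substituting it into (13) we may sum over all $l$. By (14) and $p_t\le v$,
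$$|v|+\mathcal D_t\le\int\exp\big(\theta^2\delta_i[E_i]_++20\delta_i\big)\,dv.$$
Now use $\pi_{t,i}\le e^{\delta_i}\pi_{t-1,i}$ and Lemma 4:
$$|v|+\mathcal D_t\le\Phi_{t-1}+e^{394}\sum_i\delta_i\pi_{t-1,i}.$$
Together with (12), this proves (10). ∎

*Proof of Theorem 1.* Fix $T,\lambda,u$ with $\Lambda<\infty$, and let $j=j(\lambda)$. If $j\le1$, then (7) and (1) give $2R_T^\lambda(u)\le4S_T(\lambda)\le16$, which suffices.

Otherwise take $k=\lceil\log_2(2+\Lambda)\rceil$ and $a=\lceil(1-\lambda)2^{j+k}\rceil$. By (1), $i=(j,k,a)$ is an expert. Its discount $\gamma=\gamma_i$ satisfies $0\le\lambda-\gamma\le2^{-j-k}$.

For $s\le T$, keeping only the cell $I(T,\lambda)$ in the definition of $\pi_{s,i}$ gives
$$\pi_{s,i}\ge4^{-k}\exp\big(-\Lambda-1-2^{-j}(T-s)\big).$$
Put $\ell=\Lambda+2\log(2+\Lambda)+404$, and note that $\ell\le203(2+\Lambda)$. Lemma 5 gives $\log\varphi(E_{s,i})\le\ell+2^{-j}(T-s)$. By Lemma 4,
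$$E_{T,i}\le\ell+32\log\ell,\qquad E_{s,i}\le\tfrac65\big(\ell+2^{-j}(T-s)\big).$$

Apply Lemma 8(ii) to $r_t=2(f_t(x_t)-f_t(u))-\|\tilde g_t\|^2/S_t(\gamma)$. Lemma 1 says that $D_s^\gamma\le E_{s,i}$. Using $S_T(\lambda)\le2^{j+1}$ and $\sum_{b=1}^{T-1}b\lambda^{b-1}\le S_T(\lambda)^2$, we obtain
$$D_T^\lambda\le\ell+32\log\ell+\tfrac65\,2^{-k}(2\ell+4)\le\ell+32\log\ell+490.$$
By Lemmas 1 and 8(i),
$$\sum_{t\le T}\lambda^{T-t}\frac{\|\tilde g_t\|^2}{S_t(\gamma)}\le G^2K_T(\lambda)+4(\lambda-\gamma)S_T(\lambda)\le G^2K_T(\lambda)+4.$$
Add the last two displays and use $32\log203<171$:
$$2R_T^\lambda(u)\le G^2K_T(\lambda)+\Lambda+34\log(2+\Lambda)+1069.$$
To restore the original units, replace $G$ by $G/\sigma$ and multiply the bound by $\sigma^2/\mu$. ∎

*Proof of Corollary 1.* Let $b_m=\big((m+2)\log^2(m+2)\big)^{-1}$ for $m\ge0$. For a cell of length $2^j$, take
$$P(I)\propto2^{j-J}b_{J-j}+(b_j+b_{J-j})\mathbf 1\{N\in I\}.$$
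The normalizing sum is at most $3\sum_mb_m<\infty$. For every $T$, and $j=j(\lambda)$,
$$\Lambda\le(J-j)\log2+\log(1/b_{J-j})+O(1).$$
For $T=N$, we also have $\Lambda\le\log(1/b_m)+O(1)$ with $m=\min\{j,J-j\}$. By (1), $2^j\le2H_\lambda$ and $2^{J-j}\le4N/H_\lambda$. Substituting into Theorem 1 gives the two displayed bounds. The final claim follows from the first of them, Lemma 8(iii), and $\sigma\le G$. ∎

## E PROOFS FOR SECTION 5.2

*Proof of Lemma 6.* Let $z=\sqrt{2L-22\log L}$ and $z'=z-2/z$. Consider the event
$$\mathcal E=\Big\{\sum_{t\in B}\alpha_tY_t\ge z'\sqrt V\Big\}.$$
Since $\alpha_t/\sqrt V\le1/(2L)\le z^{-2}$, Lemma 9 gives $\mathbb P_0(\mathcal E)\ge L^{10}e^{-L}$.

The variables $Z_tY_t$ are martingale differences under $\mathbb P_0$. Cauchy–Schwarz therefore gives
$$\mathbb E_0\Big[\sum_{t\in B}\alpha_tZ_tY_t\,\Big|\,\mathcal E\Big]\le\Big(\frac{\sum_{t\in B}\mathbb E_0Z_t^2}{\mathbb P_0(\mathcal E)}\Big)^{1/2}\le1.$$
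For $t\notin B$, the sign $Y_t$ is independent of the pair $(Z_t,\mathbf 1_{\mathcal E})$. So $Y_t$ and $Z_tY_t$ have conditional mean zero.

Take $u=z'\sqrt V/S$. As $S\ge V$, we have $u\le\sqrt{2L/V}\le1/L$. Dropping the nonnegative terms $Z_t^2/2$,
$$\mathbb E_0\Big[\sum_t\alpha_t\rho_t(u)\,\Big|\,\mathcal E\Big]\ge uz'\sqrt V-\frac{Su^2}2-1=\frac{z'^2V}{2S}-1.$$
Also $z'^2\ge z^2-4\ge2L-24\log L$. The seed is independent of the signs, so some sign sequence in $\mathcal E$ attains the bound. ∎

*Proof of Lemma 7.* Put $N_0=N/(4L)$ and $Q=\lceil2L^3\rceil$. Lemma 10 gives $\log N\le e^L\le N$, so $N_0\ge\sqrt N\ge Q^2$. For $T\in\mathcal T$ and $2\le h\le N_0$, we have $T/h\ge2L$. Lemma 8(iii) then gives
$$K_T(1-1/h)\le1+e^{-1}+e^{-2L}\log N\le2.$$
All discounts used below have this form.

*Step 1: many disjoint blocks.* For $T\in\mathcal T$ and integers $m\ge1$ with $Q^{m+1}\le N_0$, define the block
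$$B(T,m)=\{t:Q^m\le T-t<Q^{m+1}\}.$$
Let $\kappa$ be the largest size of a pairwise disjoint family of blocks, and let $r=|\mathcal T|$. Taking $m=1$ at every $Q^2$-th audit shows that $\kappa\ge r/Q^2$.

Alternatively, let $d_l=T_l-T_{l-1}$ and take all blocks $B(T_l,m)$ with $Q^{m+1}\le\min\{d_l,N_0\}$. These are disjoint. Since $\min\{d_l,N_0\}\ge\sqrt{d_l}$,
$$\kappa\ge\sum_l\Big(\frac{\log d_l}{2\log Q}-2\Big).$$
Combining the two estimates,
$$e^L=r+\sum_l\log d_l\le\kappa\big(Q^2+2(1+2Q^2)\log Q\big)\le\kappa L^7.$$

*Step 2: one block is quiet.* Let $\lambda_0=1-1/N_0$. If the expected regret at $\lambda_0$ and $u=0$ exceeds $L$ for some audit and sign sequence, we are done. Otherwise, averaging over uniform signs gives
$$\sum_{t\le T}\lambda_0^{T-t}\,\mathbb E_0Z_t^2\le2L\qquad\text{for all }T\in\mathcal T. \tag{15}$$
Cover $[N/2,N]$ by at most $3L$ intervals of length $N_0$. In each one that meets $\mathcal T$, apply (15) at its last audit $T'$. Every block belonging to an audit of that interval lies within $2N_0$ rounds before $T'$, and $\lambda_0^{2N_0}\ge\frac1{16}$.

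Hence $\mathbb E_0Z_t^2$ sums to at most $96L^2$ over the union of all blocks. Some block $B=B(T,m)$ therefore satisfies
$$\sum_{t\in B}\mathbb E_0Z_t^2\le96L^2/\kappa\le L^{10}e^{-L}.$$

*Step 3: choice of the discount.* Let $h=LQ^m\le N_0$ and $\lambda=1-1/h$. Take $\alpha_t=\lambda^{T-t}$ for $t\le T$, and $\alpha_t=0$ afterwards. Then $S\le h$, and
$$V=\frac{\lambda^{2Q^m}-\lambda^{2Q^{m+1}}}{1-\lambda^2}\ge\frac h2\Big(1-\frac2L-e^{-2Q/L}\Big)\ge\frac h2\Big(1-\frac3L\Big)\ge2L^3.$$
Lemma 6 gives expected regret at least $\frac12(1-\frac3L)(L-12\log L)-1\ge\frac12L-7\log L$. ∎

*Proof of Theorem 2.* By Lemma 10, $L\to\infty$ as $N\to\infty$, uniformly in $\mathcal T$.

For the upper bound, let $P$ be uniform on the cells that meet $\mathcal T$. Lemma 10 gives $\Lambda\le L+\log10$ at every audit and every discount, and Theorem 1 applies.

For the lower bound, we may assume $\mathcal T\subseteq[N/2,N]$. Indeed, replacing $\{1,\dots,N\}$ by its part in $[N/2,N]$ cannot raise the price, and it lowers $L$ by at most $\log2$. We now embed the scalar game. In both constructions below, full feedback in round $t$ reveals only $Y_t$.

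*(a)* Center the interval and take $f_t(x)=\frac\mu2x^2-\sigma Y_tx$. Its derivative is bounded by $\mu D/2+\sigma=G$. Write $x_t=\sigma Z_t/\mu$. The regret in round $t$ against $\sigma u/\mu$ is $\frac{\sigma^2}\mu\rho_t(u)$. This comparator is feasible for all $u\in[0,1/L]$ once $L\ge2\sigma/(\mu D)$. Lemma 7 gives
$$\Delta(\mathcal T)\ge\frac{\sigma^2}{G^2}\Big(\frac L2-7\log L\Big)-1.$$

*(b)* Let $L>16$, $s=4G/(\mu L)$ and $\tau=G-4\mu s=G(1-16/L)$. Take
$$f_t(x)=\frac\mu2\|x-(s,0)\|^2+\max\Big\{-\tau Y_tx_2,\ \frac G2(x_1-2s)\Big\}.$$
The oracle returns the gradient obtained from an active branch.

If the first branch is active, then $\frac G2(x_1-2s)\le Gx_1/4$, so $x_1\le4s$. In that case $\|x-(s,0)\|\le4s$, and the gradient has norm at most $\tau+4\mu s=G$. If the second branch is active, the norm is at most $G/2+\mu D\le G$. Thus Assumption 1 holds.

Write the second coordinate of the decision as $\tau Z_t/\mu$. Its loss is at least $\frac{\tau^2}\mu(\frac12Z_t^2-Y_tZ_t)$. For $u\in[0,1/L]$ we have $\tau u/\mu\le s/4$. So the point $(s,\tau u/\mu)$ is feasible, the first branch is active there, and its loss is $\frac{\tau^2}\mu(\frac12u^2-Y_tu)$. The regret in round $t$ is therefore at least $\frac{\tau^2}\mu\rho_t(u)$. Lemma 7 gives
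$$\Delta(\mathcal T)\ge\Big(1-\frac{16}L\Big)^2\Big(\frac L2-7\log L\Big)-1=\frac L2-O(\log L).\qquad∎$$

## F PROOFS FOR SECTION 5.3

*Proof of Corollary 2.* When $K_T(\lambda)\le2$, both $v_T(\lambda)$ and $\frac12K_T(\lambda)$ lie in $[0,1]$. Exchanging them changes the excess by at most $1$. Restricting the supremum preserves the upper bound. It also preserves the lower bound, because Lemma 7 uses only discounts with $K_T(\lambda)\le2$. ∎

*Proof of Proposition 1.* Use the embedding of Theorem 2(a), with $L=\log N$ and $Q=\lceil2L^3\rceil$. If the expected scalar regret on $\{1,\dots,N\}$ against $u=0$ exceeds $L$ for some sign sequence, we are done.

Otherwise $\sum_t\mathbb E_0Z_t^2\le2L$. Among $\lfloor N/Q\rfloor$ disjoint intervals of length $Q$, some interval $B$ has
$$\sum_{t\in B}\mathbb E_0Z_t^2\le4LQ/N\le L^{10}e^{-L}.$$
Apply Lemma 6 with $\alpha=\mathbf 1_B$, so that $V=S=Q$. The expected scalar regret on $B$ is at least $L-12\log L-1$. Multiplying by $\sigma^2/\mu$ proves the claim. ∎
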